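\documentclass[review]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
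\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matC}{\mathbf{C}}
\newcommand{\matD}{\mathbf{D}}
\newcommand{\matI}{\mathbf{I}}
\newcommand{\matP}{\mathbf{P}}
\newcommand{\matW}{\mathbf{W}}
\newcommand{\matG}{\boldsymbol{\Gamma}}

\begin{document}

\begin{frontmatter}
\title{A sharp threshold for calendar control of the Elo rating algorithm\\ in round-robin tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Elo algorithm is usually analyzed in a round-robin tournament as if the games were drawn independently at random. Real tournaments follow a calendar. This paper determines which final ratings a calendar can produce, for a double round-robin with $M$ teams and a small step size $\beta$. The calendar is fixed before the season, and all games follow the Bradley--Terry model with true skills $\btheta^*$. For $M^{-1}\ll\beta\ll M^{-1/3}$, the attainable ratings are exactly the vectors $\btheta^*-\matP\btheta^*$ with $\matP$ doubly stochastic, up to a vanishing mean-square error per team. For $M^{-1/3}\ll\beta\ll1$, under a mild nondegeneracy condition, every bounded zero-sum vector is attainable. The order of the games alone can then produce essentially any ranking, including the reverse of the true one. The threshold comes from a drift created by the estimation noise, which is absent from linearized and mean-field models. It is also shown that a randomly shuffled calendar recovers the skills, whereas the classical circle method, with the teams seeded by strength, does not recover them for any step size.
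\end{abstract}
\end{frontmatter}

\section{Introduction}

The Elo algorithm \cite{Elo} rates teams (or players) by moving points between the two opponents after each game, in proportion to the difference between the observed and the predicted result. It is regarded as self-correcting, since an overrated team loses points on average. The round-robin tournament appears to be the most favorable setting for this mechanism, because nobody can choose or avoid an opponent.

Zanco, Szczecinski, Kuhn, and Seara \cite{Zanco} proposed a stochastic model of the algorithm in this setting. For $M$ teams and a small step size $\beta$, it predicts that the error decays exponentially, within about $1/\beta$ games per team, to a mean-square floor of about $\beta/2$ per team. Their design guidelines follow from this prediction. Two simplifications lie behind it: the update is linearized, and the calendar is replaced by independent random pairings. The second is justified in \cite{Zanco} by the fact that a round-robin has the right empirical frequencies.

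The rigorous theory also relies on random or averaged pairings. Jabin and Junca \cite{Jabin} study a mean-field limit. Aldous \cite{Aldous} and Cortez and Tossounian \cite{Cortez} prove convergence to a stationary law under uniform pairings, and the latter bound the error per team by $O(\sqrt\beta)$. Olesker-Taylor and Zanetti \cite{Olesker} treat capped ratings with pairs sampled from a general graph. Schedules are known to distort the ratings when the model is wrong \cite{Hamilton}, or when opponents are chosen from the \emph{current ratings} \cite{Nozawa,Saha}, and sensitivity to the order of games has been observed experimentally \cite{Boubdir}. To our knowledge, it has not been determined how much the order can matter when the model is right, everybody plays everybody, and the order is fixed in advance.

The present work answers this question for the original, nonlinear algorithm. Specifically, we
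\begin{enumerate}[label=\roman*)]
\item identify the ratings that a calendar can produce when $M^{-1}\ll\beta\ll M^{-1/3}$, which form a permutohedron [Theorem~\ref{th:main}(a)];
\item prove that a calendar can produce \emph{any} bounded zero-sum ratings when $M^{-1/3}\ll\beta\ll1$, so that $M^{-1/3}$ is the exact order of the threshold [Theorem~\ref{th:main}(b)];
\item confirm the orders of magnitude predicted in \cite{Zanco}, as an upper bound, for a uniformly shuffled calendar (Proposition~\ref{pr:random}); and
\item show that the prediction fails for the circle method, the standard way of building a calendar, when the teams are seeded by strength (Theorem~\ref{th:circle}).
\end{enumerate}

Several ingredients have precedents. Kolmes and Fisch \cite{Kolmes} showed, in plasma physics, that pairwise averaging can approximate a permutation. Item i) requires doing so while using every pair exactly twice. It is known that noise biases Elo ratings \cite{Cortez,Olesker} and alters their effective scale \cite{Szczecinski}. For item ii), this bias of order $\beta$ is accumulated into an error of order one, by a construction inspired by Brownian ratchets \cite{Reimann} and by countercurrent multiplication in the kidney \cite{Hargitay}. Item iii) uses the exchange coupling for sampling without replacement from \cite{Nagaraj}.

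The paper is structured as follows. Section~\ref{sec:problem} defines the problem. Section~\ref{sec:analysis} states and proves the main theorem, and Section~\ref{sec:discussion} discusses its consequences. Section~\ref{sec:circle} treats the circle method, and Section~\ref{sec:conclusion} concludes. Two estimates are proved in the appendices.

Vectors and matrices are written in boldface, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters $B$, $R$, and $\gamma$ introduced below, and never on $M$, $\beta$, $\eps$, or the calendar. Table~\ref{tab:symbols} lists the main variables.

\begin{table}[ht]
\centering
\caption{Main variables.}
\label{tab:symbols}
\medskip
\begin{tabular}{@{}cl@{}}
\toprule
Variable & Definition\\ \midrule
$M$, $K$ & Number of teams, and number of games $K=M(M-1)$\\
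$\btheta^*$, $\btheta_k$ & True skills, and ratings after $k$ games\\
$\bx_k$, $y_k$ & Scheduling vector and outcome of game $k$\\
$\beta$, $\eta$ & Step size and home-field advantage\\
$\be_k$, $\bmu_k$ & Error $\btheta_k-\btheta^*$, and its noise-free version\\
$\ov d_k$ & Mean-square deviation (MSD), $\Ex\|\be_k\|^2$\\
$\mcP(\ba)$ & Convex hull of all permutations of the vector $\ba$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem statement}\label{sec:problem}

We recall the model and the algorithm, and then define what it means for a calendar to produce given ratings.

\subsection{Rating model}

A \emph{game} is an ordered pair $(i,j)$ of distinct teams, with $i$ at home. It is identified with its scheduling vector $\bx\in\mathbb{R}^M$, whose entries are $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. A \emph{calendar} is an ordering $\bx_0,\ldots,\bx_{K-1}$ of all $K=M(M-1)$ games, so that each team hosts each other team once. The outcome $y_k\in\{0,1\}$ indicates a home win and follows the Bradley--Terry model \cite{Bradley}
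\begin{equation}\label{eq:BT}
\Pr\{y_k=1\}=\sigma(\bx_k\T\btheta^*+\eta),\qquad \sigma(z)=\frac{1}{1+\e^{-z}}.
\end{equation}

\subsection{Rating algorithm and attainable ratings}

The Elo algorithm is
\begin{equation}\label{eq:elo}
\btheta_{k+1}=\btheta_k+\beta[y_k-\sigma(\bx_k\T\btheta_k+\eta)]\bx_k,\qquad \btheta_0=\bzero .
\end{equation}
A vector $\btau$ is called \emph{$\eps$-attainable} if some deterministic calendar gives
\begin{equation}\label{eq:attain}
\Ex\|\btheta_K-\btau\|^2\le\eps M .
\end{equation}
The calendar may depend on $\btheta^*$, $\eta$, $\beta$, and $\btau$. It does not depend on any outcome.

The answer involves the permutohedron $\mcP(\ba)$. By the theorems of Birkhoff and of Hardy, Littlewood, and P\'olya \cite[Ch.~2]{Marshall}, the following three statements are equivalent:
\begin{itemize}
\item $\bu\in\mcP(\ba)$;
\item $\bu=\matP\ba$ for a doubly stochastic matrix $\matP$;
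\item $\bu$ and $\ba$ have the same sum and, for every $j$, the sum of the $j$ largest entries of $\bu$ is at most that of $\ba$.
\end{itemize}

\section{Proposed stochastic analysis}\label{sec:analysis}

After stating the assumptions and the main result, we derive an approximation of the algorithm that holds for any order of the games. We then treat random calendars and the two sides of the threshold. Throughout this section, $\beta\le1$.

\subsection{Assumptions and main result}

\begin{enumerate}[label=A.\arabic*]
\item Given the sequence of games, the outcomes are independent and follow \eqref{eq:BT}.
\item The skills sum to zero, $\|\btheta^*\|_\infty\le B$, and $|\eta|\le B$, where $B\ge1$.
\item Either $|\eta|\ge\gamma$, or $\eta=0$ and there are three sets of at least $\gamma M$ teams such that skills from different sets differ by at least $\gamma$. Here $\gamma>0$.
\end{enumerate}
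Assumptions A.1 and A.2 hold throughout. Assumption A.3 is needed only in part (b) below.

\begin{theorem}\label{th:main}
For all $B$, $\gamma$, and $\eps>0$, there is a constant $A$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $A/M\le\beta\le M^{-1/3}/A$. Then every $\btau\in\btheta^*-\mcP(\btheta^*)$ is $\eps$-attainable. Conversely, every calendar satisfies \eqref{eq:attain} for some $\btau\in\btheta^*-\mcP(\btheta^*)$.
\item Let $AM^{-1/3}\le\beta\le1/A$, and assume A.3. Then every zero-sum $\btau$ with $\|\btau\|_\infty\le B$ is $\eps$-attainable.
\end{enumerate}
\end{theorem}

\subsection{Elementary properties}

For a game $\bx$, put $z_{\bx}=\bx\T\btheta^*+\eta$ and
\[
\Phi_{\bx}(t)=\sigma(z_{\bx}+t)-\sigma(z_{\bx}),\qquad h_{\bx}=\sigma'(z_{\bx}),\qquad f_{\bx}=\tfrac12\tanh(z_{\bx}/2).
\]
The subscript $k$ stands for $\bx_k$. We have $c\le h_{\bx}\le1/4$ and $\sigma''(z_{\bx})=-2h_{\bx}f_{\bx}$, so that
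\begin{equation}\label{eq:taylor}
|\Phi_{\bx}(t)-h_{\bx}t+h_{\bx}f_{\bx}t^2|\le|t|^3 .
\end{equation}
Since $\sigma'(z+t)\ge\e^{-|t|}\sigma'(z)$, the increasing function $\Phi_{\bx}$ also satisfies
\begin{equation}\label{eq:monotone}
|\Phi_{\bx}(t+\Delta)-\Phi_{\bx}(t)|\ge h_{\bx}\e^{-|t|}(1-\e^{-|\Delta|})\ge c\,\e^{-|t|}\min(|\Delta|,1).
\end{equation}
The noise $g_k=y_k-\sigma(z_k)$ has mean zero and variance $h_k$, and \eqref{eq:elo} reads
\begin{equation}\label{eq:error}
\be_{k+1}=\be_k+\beta[g_k-\Phi_k(t_k)]\bx_k,\qquad t_k=\bx_k\T\be_k .
\end{equation}
The \emph{noise-free recursion} is
\begin{equation}\label{eq:free}
\bmu_{k+1}=\bmu_k-\beta\Phi_k(\bx_k\T\bmu_k)\bx_k .
\end{equation}
A season starts from $\be_0=-\btheta^*$, but other initial errors will be used for parts of a season.

Consider two runs of \eqref{eq:error} with the same games and outcomes, or two runs of \eqref{eq:free}. By the mean value theorem, game $k$ multiplies their difference by $\matI-\beta h\bx_k\bx_k\T$ for some $h\in(0,1/4]$. This matrix is doubly stochastic. Hence \emph{the distance between the two runs never increases}, in $\|\cdot\|$ or in $\|\cdot\|_\infty$. This coupling is standard \cite{Aldous,Cortez,Olesker}. Comparing \eqref{eq:free} with its zero solution, we get, for $\|\bmu_0\|_\infty\le R$,
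\begin{equation}\label{eq:dissipation}
\bmu_k\in\mcP(\bmu_0),\qquad \|\bmu_{k+1}\|^2\le\|\bmu_k\|^2-c\beta(\bx_k\T\bmu_k)^2 .
\end{equation}
Indeed, the decrease equals $2\beta h(1-\beta h)(\bx_k\T\bmu_k)^2$, and $h\ge c$ because $|\bx_k\T\bmu_k|\le2R$.

\subsection{Quadratic approximation of the algorithm}

The next lemma requires no mixing or connectivity of the schedule. With $s=0$, it says that the noise can be ignored for up to about $\beta^{-3}$ games per team. With $s=1$, it identifies the drift that the noise creates on that time scale.

\begin{lemma}\label{le:track}
Let $s\in\{0,1\}$. Let $\bx_0,\ldots,\bx_{N-1}$ be independent random games (possibly deterministic), such that each team has a positive probability of playing in at most $\beta^{-4}$ of them. Let $\bw_0,\ldots,\bw_N$ be deterministic vectors satisfying
\begin{equation}\label{eq:plan}
\bw_{k+1}=\bw_k-\beta\,\Ex[G_k\bx_k],\qquad G_k=\Phi_k(\delta_k)-s\beta h_kf_k,\qquad\delta_k=\bx_k\T\bw_k,
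\end{equation}
and $|\delta_k|\le2R$. If $\be_0=\bw_0$ and $\beta\le c$, then
\begin{equation}\label{eq:track}
\Ex\|\be_N-\bw_N\|^2\le C\Big(\beta M+\beta^2\sum_{k<N}\Ex[\delta_k^2]+\beta^{3+s}N\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\matA_k=\matI-\beta h_k\bx_k\bx_k\T$. Let $\bl_0$ have independent, equiprobable entries $\pm\sqrt{\beta/2}$, independent of everything else, and let $\bq_0=\bzero$. Define the linear and quadratic fluctuations
\[
\bl_{k+1}=\matA_k\bl_k+\beta g_k\bx_k,\qquad
\bq_{k+1}=\matA_k\bq_k+\beta h_kf_k(\lambda_k^2-v_k)\bx_k,
\]
where $\lambda_k=\bx_k\T\bl_k$ and $v_k=\Ex[\lambda_k^2\,|\,\bx_0,\ldots,\bx_k]$. Put $\omega_k=\bx_k\T\bq_k$. It is shown in \ref{app:moments} that, conditionally on the games and for every $p\ge2$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\beta\le v_k\le\beta+\beta^2,\qquad \Ex|\lambda_k|^p\le C_p\beta^{p/2},\qquad \Ex|\omega_k|^p\le C_p\beta^{p},\\
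\Ex\|\bl_k\|^2+\Ex\|\bq_k\|^2\le C\beta M .
\end{gathered}
\end{equation}
It therefore suffices to bound the remainder $\bn_k=\be_k-\bw_k-\bl_k-\bq_k$.

Write $\hat t_k=\delta_k+\lambda_k+\omega_k$, $\Delta_k=\bx_k\T\bn_k=t_k-\hat t_k$, and $U_k=\Phi_k(t_k)-\Phi_k(\hat t_k)$. Subtracting the recursions gives
\[
\bn_{k+1}=\bn_k-\beta(U_k+r_k)\bx_k-\bzeta_k,
\]
where $\bzeta_k=\beta(G_k\bx_k-\Ex[G_k\bx_k])$ and
\[
r_k=\Phi_k(\hat t_k)-\Phi_k(\delta_k)-h_k(\lambda_k+\omega_k)+h_kf_k(\lambda_k^2-v_k+s\beta).
\]
From $|\Phi_k(\delta+t)-\Phi_k(\delta)-\Phi_k(t)|\le|\delta t|$ and \eqref{eq:taylor}, we obtain
\begin{equation}\label{eq:residual}
|r_k|\le|\delta_k||\lambda_k+\omega_k|+|\lambda_k+\omega_k|^3+|\omega_k||2\lambda_k+\omega_k|+2\beta^{1+s}.
\end{equation}
So \eqref{eq:moments} yields $\Ex[r_k^2]\le C(\beta\Ex[\delta_k^2]+\beta^{2+s})$ and $\Ex[r_k^4]\le C$. The vector $\bzeta_k$ is centered and independent of $\bn_k$, and $\Ex\|\bzeta_k\|^2\le C(\beta^2\Ex[\delta_k^2]+\beta^4)$. Using $\|\bx_k\|^2=2$, $U_k^2\le U_k\Delta_k/4$, and $\beta\le1/2$, we get
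\begin{align}
\Ex\|\bn_{k+1}\|^2-\Ex\|\bn_k\|^2
&\le\Ex[-2\beta(U_k+r_k)\Delta_k+4\beta^2(U_k+r_k)^2+2\|\bzeta_k\|^2]\nonumber\\
&\le\beta\,\Ex[2|r_k\Delta_k|-U_k\Delta_k]+8\beta^2\Ex[r_k^2]+2\Ex\|\bzeta_k\|^2. \label{eq:energy}
\end{align}

Let $\mathcal G$ be the event that $|\lambda_k|,|\omega_k|\le\beta^{1/4}$. On $\mathcal G$, we have $|\hat t_k|\le2R+2$, so \eqref{eq:monotone} gives $U_k\Delta_k\ge c_0\min(\Delta_k^2,|\Delta_k|)$ for a constant $c_0>0$. Also, $|r_k|\le C\beta^{1/4}\le c_0/2$ on $\mathcal G$ by \eqref{eq:residual}. Considering $|\Delta_k|\le1$ and $|\Delta_k|>1$ separately, we find
\[
2|r_k\Delta_k|-U_k\Delta_k\le r_k^2/c_0\qquad\text{on }\mathcal G.
\]
The complement of $\mathcal G$ has probability at most $C\beta^{12}$, by \eqref{eq:moments} with $p=48$. Each entry of $\be_k-\bw_k$ changes at most $\beta^{-4}$ times, by at most $3\beta$ each time, so $(\Ex[\Delta_k^4])^{1/4}\le C\beta^{-3}$. H\"older's inequality gives $\Ex[|r_k\Delta_k|1_{\mathcal G^c}]\le C\beta^{-3}\beta^6=C\beta^3$.

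Since $U_k\Delta_k\ge0$ always, the right-hand side of \eqref{eq:energy} is at most $C(\beta^2\Ex[\delta_k^2]+\beta^{3+s})$. Summing over $k$ and using $\|\bn_0\|^2=\beta M/2$ proves \eqref{eq:track}.
\end{proof}

In particular, take deterministic games, at most $\beta^{-4}$ per team, and $\be_0=\bmu_0\in[-R,R]^M$. With $s=0$ and $\bw_k=\bmu_k$, \eqref{eq:dissipation} gives $\sum_k\delta_k^2\le CM/\beta$. Therefore, for $\beta\le c$,
\begin{equation}\label{eq:rigid}
\Ex\|\be_N-\bmu_N\|^2\le C(\beta M+\beta^3N).
\end{equation}

\subsection{Mean-square deviation under a random calendar}

We allow some games to be missing, since they will later be reserved for other purposes.

\begin{proposition}\label{pr:random}
Let $\mathcal E$ be a set of games that omits at most $M/2$ games of each team. If the games of $\mathcal E$ are played in uniformly random order from $\btheta_0=\bzero$, and $\beta\le c$, then
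\begin{equation}\label{eq:random}
\ov d_k\le CM\big(\e^{-c\beta k/M}+\beta\big),\qquad 0\le k\le|\mathcal E| .
\end{equation}
\end{proposition}

The proof is given in \ref{app:random}.

\subsection{Attainable ratings below the threshold}

A game tends to equalize the errors of the two opponents. If teams only meet while their errors are nearly equal, the error is passed around the league and hardly reduced. Two observations make this precise.

First, let $\ba_{k+1}=\ba_k+\phi_k\bx_k$ for arbitrary scalars $\phi_k$. Suppose that $|\bx_k\T\bw_k|\le\rho$, and that $\bw_{k+1}$ is either $\bw_k$ or $\bw_k$ with the entries of the two opponents exchanged. Since $\ba_{k+1}\T\bw_{k+1}-\ba_k\T\bw_k=\phi_k\bx_k\T\bw_{k+1}+\ba_k\T(\bw_{k+1}-\bw_k)$, we have
\begin{equation}\label{eq:transport}
|\ba_N\T\bw_N-\ba_0\T\bw_0|\le\rho\sum_{k<N}\big(|\phi_k|+|\bx_k\T\ba_k|\big).
\end{equation}

Second, let $a_1,\ldots,a_M\in[-R,R]$ be monotone, let $0<\eps\le1$, and let $\ov a_p$ be the average of $a_{\min(p+j,M)}$ over $0\le j<\lceil\eps M\rceil$. By telescoping,
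\begin{equation}\label{eq:smooth}
|\ov a_{p+1}-\ov a_p|\le\frac{2R}{\eps M},\qquad\sum_p|\ov a_p-a_p|\le2R\eps M .
\end{equation}

The next proposition does not use that the skills sum to zero, so it also applies to a subset of the teams.

\begin{proposition}\label{pr:steer}
For all $B$, $R$, and $\eps>0$, there is $A'$ such that the following holds whenever $\beta M\ge A'$. For any $\bmu_0\in[-R,R]^M$ and $\bu\in\mcP(\bmu_0)$, there is a calendar along which \eqref{eq:free} gives $\|\bmu_K-\bu\|^2\le\eps M$.
\end{proposition}

\begin{proof}
It suffices to obtain the bound $C\eps M$ for $\eps\le1$. We approximate $\bu$ by permuting $\bmu_0$ and then averaging within blocks, and we realize both operations by games.

\emph{Step 1: choice of the permutation.} Split $[-R,R]$ into $J=\lceil2R/\eps\rceil$ intervals of length at most $\eps$. Let the block $I_a$ consist of the teams whose entry of $\bu$ lies in interval $a$, and define $I'_b$ similarly from $\bmu_0$. Write $\bu=\matP\bmu_0$ with $\matP$ doubly stochastic, and put $n_{ab}=\sum_{i\in I_a,j\in I'_b}[\matP]_{i,j}$. This array has integer margins $|I_a|$ and $|I'_b|$. By the integrality of network flows, its entries can be rounded up or down to integers $n'_{ab}$ with the same margins.

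Choose a permutation $\bv$ of $\bmu_0$ that gives a value from interval $b$ to exactly $n'_{ab}$ teams of $I_a$. Comparing values with the midpoints of their intervals gives $|\sum_{i\in I_a}(v_i-u_i)|\le\eps|I_a|+JR$. So the vector $\ov\bv$ of block averages of $\bv$ satisfies
\begin{equation}\label{eq:s1}
\|\ov\bv-\bu\|^2\le2R\|\ov\bv-\bu\|_1\le2R(2\eps M+J^2R).
\end{equation}

\emph{Step 2: averaging.} Start \eqref{eq:free} from $\bv$. As long as there is an unused game between two teams of the same block whose current errors differ by at least $\eps$, play it. By \eqref{eq:dissipation}, this produces a list $\mathcal L$ of $N'\le CM/(\beta\eps^2)$ distinct games. Let $\bv'$ be the final vector. Block sums are preserved, and at most $N'$ ordered pairs within blocks still differ by $\eps$ or more. For each nonempty block $I$,
\[
\sum_{i\in I}(v'_i-\ov v_i)^2=\frac1{2|I|}\sum_{i,j\in I}(v'_i-v'_j)^2\le\eps^2|I|+2R^2\min\Big(|I|,\frac{N'}{|I|}\Big).
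\]
Hence
\begin{equation}\label{eq:s2}
\|\bv'-\ov\bv\|^2\le\eps^2M+2R^2J\sqrt{N'} .
\end{equation}

\emph{Step 3: permuting.} Place the teams in a queue. A \emph{meeting} involves two neighbors, who may then exchange places. We claim that any order of the queue can be turned into any other by a sequence of meetings in which each pair meets exactly twice.

By induction, put the first $M-1$ teams in their final relative order. The last team now moves to the front. It meets each team that must finish behind it twice in a row, exchanging places only the second time. It then meets and passes each of the other teams once, and passes them again on its way back to its final place. This proves the claim.

Let $a_1\le\cdots\le a_M$ be the entries of $\bmu_0$. Apply the claim with the initial queue sorted by $\bmu_0$ and the final queue sorted by $\bv$, and assign the two games of each pair to its two meetings. \emph{The calendar consists of these games in order, skipping those of $\mathcal L$, followed by the list $\mathcal L$.} Let $\bmu$ be the state reached from $\bmu_0$ just before $\mathcal L$.

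At each moment, give the team in position $p$ the value $\ov a_p$, and call the first and last of these vectors $\bw$ and $\bw'$. Apply \eqref{eq:transport} to the sequence of meetings, with $\rho=2R/(\eps M)$. A skipped game has $\phi_k=0$ and contributes at most $2R$ to the sum. For the other games, $|\phi_k|\le|\bx_k\T\bmu_k|$, and \eqref{eq:dissipation} with the Cauchy--Schwarz inequality gives $\sum_k|\bx_k\T\bmu_k|\le CM^2/\sqrt{\beta M}$. Thus
\[
|\bmu\T\bw'-\bmu_0\T\bw|\le CM\Big(\frac1{\eps\sqrt{\beta M}}+\frac1{\eps^3\beta M}\Big).
\]
Since $\|\bmu\|\le\|\bmu_0\|=\|\bv\|$ and $\|\bw-\bmu_0\|_1=\|\bw'-\bv\|_1\le2R\eps M$,
\begin{equation}\label{eq:s3}
\|\bmu-\bv\|^2\le2(\|\bmu_0\|^2-\bmu\T\bv)\le2|\bmu\T\bw'-\bmu_0\T\bw|+8R^2\eps M .
\end{equation}
Playing $\mathcal L$ does not increase distances, so $\|\bmu_K-\bv'\|\le\|\bmu-\bv\|$. For $M\ge\beta M\ge A'$ large enough, each of \eqref{eq:s1}--\eqref{eq:s3} is at most $C\eps M$.
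\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Here $\beta\le1/A$ and $\beta^3M\le A^{-3}$, so each team plays fewer than $\beta^{-4}$ games. Take $\bmu_0=-\btheta^*$. By \eqref{eq:rigid}, every calendar satisfies
\[
\Ex\|\btheta_K-(\btheta^*+\bmu_K)\|^2\le CM(\beta+\beta^3M)\le\eps M/4
\]
for large $A$. The converse statement follows because $\bmu_K\in\mcP(-\btheta^*)$. Attainability follows from Proposition~\ref{pr:steer}, applied to $\bu=\btau-\btheta^*$ with accuracy $\eps/4$.
\end{proof}

\subsection{Attainable ratings above the threshold}

According to \eqref{eq:plan} with $s=1$, a game drives the difference of the two errors towards $\beta f_{\bx}$ rather than towards zero. These biases need not cancel around a cycle of teams. We use this to create a large error, whose permutohedron contains the desired one.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
By taking $A$ large, we may assume that $\beta$ is as small, and $\beta^3M$ as large, as needed.

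\emph{Step 1: three types of teams.} Put $F(z)=\frac12\tanh[(z+\eta)/2]$ and $\kappa_0=\frac16\tanh^3(\gamma/2)$. We claim that there are a constant $\gamma'>0$, numbers $a_t$, and disjoint sets $T_t$ of at least $\gamma'M$ teams, for $t\in\mathbb Z_3$, such that $|\theta_i^*-a_t|\le\kappa_0$ for $i\in T_t$ and
\[
\kappa=\frac13\sum_{t\in\mathbb Z_3}F(a_t-a_{t+1})\quad\text{satisfies}\quad|\kappa|\ge\kappa_0 .
\]
To see this, cover $[-B,B]$ by $\lceil2B/\kappa_0\rceil$ intervals of length $\kappa_0$. If $|\eta|\ge\gamma$, split the teams of the most populated interval into three nearly equal sets, and let $a_0=a_1=a_2$ be a point of that interval. If $\eta=0$, keep the most populated interval within each of the three sets of A.3, and let $a_t$ be the skill of a team kept from set $t$. The claim then follows from the identity $\tanh u_1+\tanh u_2+\tanh u_3=-\tanh u_1\tanh u_2\tanh u_3$, valid for $u_1+u_2+u_3=0$.

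The teams of $T_t$ are said to have \emph{type} $t$. Define offsets $o_t$ by
\[
o_t-o_{t+1}=F(a_t-a_{t+1})-\kappa,\qquad o_0+o_1+o_2=0 .
\]
Then $|o_t|\le1$. A \emph{unit} is a set of three teams, one of each type. A unit has \emph{level} $L$ in a vector $\bw$ if its team of type $t$ has entry $L+\beta o_t$ for each $t$.

\emph{Step 2: a controlled transfer between two units.} Put $b=\beta\kappa_0/8$, and consider two disjoint units whose levels in $\bw$ differ by at most $2b$. There are six games in which a team of type $t$ from one unit hosts the team of type $t+1$ from the other. For such a game $\bx$, put $\delta=\bx\T\bw$. As $F$ is $\frac14$-Lipschitz,
\[
|\delta-\beta f_{\bx}+\beta\kappa|\le2b+\beta\kappa_0/2=\tfrac34\beta\kappa_0 .
\]
Also $|\delta|\le C\beta$, so $G_{\bx}=\Phi_{\bx}(\delta)-\beta h_{\bx}f_{\bx}$ equals $h_{\bx}(\delta-\beta f_{\bx})+O(\beta^2)$. Hence there is a constant $c_1\in(0,1)$ such that, for small $\beta$,
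\begin{equation}\label{eq:oneway}
-\operatorname{sgn}(\kappa)\,G_{\bx}\ge c_1\beta .
\end{equation}

Let $|\phi|\le c_1\beta^2/36$, and consider the vector equal to $\phi$ on the first unit, $-\phi$ on the second, and zero elsewhere. The six games $\bx^{(1)},\ldots,\bx^{(6)}$ form a directed cycle through the six teams. So $\sum_\ell\bx^{(\ell)}=\bzero$ and, by taking partial sums along the cycle, this vector can be written as $\operatorname{sgn}(\kappa)\sum_\ell\phi_\ell\bx^{(\ell)}$ with $0\le\phi_\ell\le6|\phi|$. Put
\[
\pi_\ell=\frac{\phi_\ell+\phi'}{\beta|G_{\bx^{(\ell)}}|}.
\]
By \eqref{eq:oneway}, these numbers sum to at most one for $\phi'=0$. Choose $\phi'\ge0$ so that they sum to one, and draw a single game with the probabilities $\pi_\ell$. Then \emph{the update \eqref{eq:plan} with $s=1$ raises the level of the first unit by exactly $\phi$ and lowers that of the second by $\phi$.} We call this a \emph{transfer}.

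\emph{Step 3: amplification by transfers.} Put $\Lambda=18B/\gamma'$. Let $\nu$ be the smallest even integer with $\nu\ge288\pi\Lambda/(c_1\beta^2)$, and let $\alpha=2\pi/\nu$. Consider units with labels $p\in\mathbb Z_\nu$. In round $r=0,1,\ldots$, label $p$ is paired with label $2r+1-p$. Define vectors indexed by the labels,
\[
\bc_r(p)=\cos[\alpha(p-r-\tfrac12)],\qquad\bs_r(p)=\sin[\alpha(p-r-\tfrac12)] .
\]
Labels paired in round $r$ have equal entries in $\bc_r$ and opposite entries in $\bs_r$. The levels before round $r$ are prescribed to be
\[
\bv_r=L_r\bc_r+b\,\bs_r,\qquad L_0=0,\qquad L_{r+1}=\frac{L_r+b\sin\alpha}{\cos\alpha}.
\]
We stop at the first index $r_*$ with $L_{r_*}\ge\Lambda$. Since $L_{r+1}\ge L_r+b\alpha/2$, we have $r_*\le C\nu/\beta\le C\beta^{-3}$. Moreover, $L_r\le3\Lambda$ for $r\le r_*$.

From $\bc_{r+1}=\bc_r\cos\alpha+\bs_r\sin\alpha$ and $\bs_{r+1}=\bs_r\cos\alpha-\bc_r\sin\alpha$, we get
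\[
\bv_{r+1}-\bv_r=[L_{r+1}\sin\alpha-b(1-\cos\alpha)]\,\bs_r .
\]
Thus the levels of two paired units differ by at most $2b$, and they must change by opposite amounts of size at most $4\Lambda\alpha\le c_1\beta^2/36$. Each round can therefore be carried out by one transfer per pair.

\emph{Step 4: avoiding repeated games.} In Step 3, two labels are paired up to $2r_*/\nu+1\le C/\beta$ times. To use each game only once, we run many copies together.

Put $\bu=\btau-\btheta^*$ and $H=\lfloor\gamma'M/\nu\rfloor$. List the teams of $T_0$, $T_1$, $T_2$, and then the remaining teams, sorting each of these four parts by $u_i$. Deal the list cyclically into $H$ \emph{groups}, indexed by $\mathbb Z_H$. Each group receives at least $\nu$ teams of each type, and its size $n$ satisfies $3\nu\le n\le3\nu/\gamma'$. Form $\nu$ disjoint units in each group and label them by $\mathbb Z_\nu$.

Perform the rounds of Step 3 as follows. When the labels $p<q$ (taken in $\{0,\ldots,\nu-1\}$) are paired for the $d$-th time, make the prescribed transfer between unit $p$ of group $j$ and unit $q$ of group $j+d$, for every $j\in\mathbb Z_H$. All games are drawn independently. Since $\beta^3M$ is large,
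\begin{equation}\label{eq:room}
1\le d\le C/\beta<c\beta^2M\le H .
\end{equation}
So no two units meet twice, and no game is played within a group.

Give the entry zero to the teams that belong to no unit. We have then defined a deterministic solution of \eqref{eq:plan} with $s=1$. It goes from a vector $\bw^{\rm in}$, with $\|\bw^{\rm in}\|_\infty\le2\beta$, to a vector $\bw^{\rm out}$ whose levels in every group are $\bv_{r_*}$. Each team is involved in at most $r_*\le\beta^{-4}$ transfers, their total number is $N\le r_*M$, and $|\delta_k|\le C\beta$. By Lemma~\ref{le:track}, a run of \eqref{eq:error} started from $\bw^{\rm in}$ satisfies
\begin{equation}\label{eq:pump}
\Ex\|\be_N-\bw^{\rm out}\|^2\le C(\beta M+\beta^4r_*M)\le C\beta M .
\end{equation}

\emph{Step 5: from $\bw^{\rm out}$ to the target.} Within each of the four sorted parts, the sums of $u_i$ dealt to two groups differ by an alternating sum of a monotone sequence in $[-2B,2B]$, hence by at most $6B$. As $\bu$ sums to zero, its sum on each group is at most $24B$ in absolute value. Let $\bu'$ be $\bu$ with its group averages subtracted. Then $\|\bu'-\bu\|_\infty\le8B/\nu$ and $\|\bu'\|_\infty\le3B$.

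On a group of size $n$, the vector $\bw^{\rm out}$ sums to zero and is bounded by $4\Lambda$. Since $\|\bc_r\|_1\ge\|\bc_r\|^2=\nu/2$, its $1$-norm on the group is at least
\[
3\nu(\Lambda/2-2\beta)\ge\nu\Lambda\ge6Bn .
\]
The sum of its $j$ largest entries is concave in $j$, vanishes at $j=0$ and $j=n$, and has maximum equal to half of the $1$-norm. This sum is therefore at least $3B\min(j,n-j)$. For $\bu'$, the corresponding sum is at most $3B\min(j,n-j)$. Hence, on each group, $\bu'$ belongs to the permutohedron of $\bw^{\rm out}$.

As $\beta n\ge1/\beta$ is large, Proposition~\ref{pr:steer} applies to each group with $R=4\Lambda$. It provides an order of all the games within groups along which \eqref{eq:free} takes $\bw^{\rm out}$ to within distance $\sqrt{\eps M}/2$ of $\bu'$. Each team plays at most $C\beta^{-2}$ of these games. So, by \eqref{eq:rigid}, the noisy run from $\bw^{\rm out}$ differs from the noise-free one by at most $C\beta M$ in mean square.

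\emph{Step 6: the calendar.} Draw the games of Step 4. The season has three stages:
\begin{enumerate}[label=\arabic*)]
\item all games not used in Steps 4 and 5, in uniformly random order;
\item the games of Step 4;
\item the games of Step 5.
\end{enumerate}
Every game occurs exactly once. The first stage omits at most $C\beta^{-3}\le M/2$ games of each team, and so it contains at least $K/2$ games. By Proposition~\ref{pr:random} and $\beta M\ge\beta^{-2}$, the error at its end differs from $\bw^{\rm in}$ by at most $C\beta M$ in mean square.

Compare the actual run with the runs restarted from $\bw^{\rm in}$ at stage 2 and from $\bw^{\rm out}$ at stage 3, using the same games and outcomes. Distances between runs do not increase, so the triangle inequality, \eqref{eq:pump}, and Step 5 give
\[
\big(\Ex\|\btheta_K-\btau\|^2\big)^{1/2}=\big(\Ex\|\be_K-\bu\|^2\big)^{1/2}\le C\sqrt{\beta M}+\tfrac12\sqrt{\eps M}\le\sqrt{\eps M}.
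\]
This expectation includes the random choice of the calendar, which is made before any game is played. At least one deterministic calendar therefore satisfies \eqref{eq:attain}.
\end{proof}

\section{Discussion}\label{sec:discussion}

We now relate Theorem~\ref{th:main} to the design questions raised in \cite{Zanco}.

\subsection{Time constants}

The model of \cite{Zanco} has a single time scale, of order $\beta^{-1}$ games per team, and \eqref{eq:random} shows that this many games suffice under a shuffled calendar. There is also a second time scale, of order $\beta^{-3}$. Before it, by \eqref{eq:rigid}, the noise has a negligible effect whatever the order of the games. Once it is reached, the noise can move the ratings by an amount of order one, in a direction chosen by the scheduler. A season has $2(M-1)$ games per team, which explains the threshold $\beta\asymp M^{-1/3}$.

The second time scale is missed if $\Phi_k$ is linearized or if the noise is dropped. In both cases the mean error is multiplied by doubly stochastic matrices, and so it stays in $\mcP(-\btheta^*)$ forever.

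\subsection{Improvement over initialization}

A condition on $\beta$ for $\ov d_k<\ov d_0$, essentially independent of $M$, is derived in \cite{Zanco}. If the guarantee must hold for every calendar, the picture for $\beta\to0$ and $\beta M\to\infty$ is different.
\begin{itemize}
\item If $\beta^3M\to0$, then $\ov d_K\le\ov d_0+o(M)$ for every calendar, because $\|\matP\btheta^*\|\le\|\btheta^*\|$. No better guarantee is possible, since $\btau=\bzero$ is attainable.
\item If $\beta^3M\to\infty$ and A.3 holds, then the largest value of $\ov d_K/M$ over all calendars tends to infinity, because $B$ may be taken arbitrarily large in Theorem~\ref{th:main}(b).
\end{itemize}
In particular, a small but fixed step size offers no protection in a sufficiently large league.

\subsection{On the ranking}

Given any ranking of the teams, apply Theorem~\ref{th:main}(b) with the entries of $\btau$ equally spaced in $[-1,1]$ in that order. By Markov's inequality, the expected fraction of teams farther than $\eps^{1/3}$ from their target is at most $\eps^{1/3}$. The final Elo ranking thus agrees with the prescribed one on all but an expected fraction $O(\eps^{1/3})$ of the pairs. The league table gives no sign of this, since the distribution of the game results does not depend on their order.

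\section{Application on a real-world calendar}\label{sec:circle}

The calendars of Theorem~\ref{th:main} are built for the purpose. However, the transport of errors behind part (a) also occurs under the circle method, whose comparison graph has been studied for the Bradley--Terry model in \cite{Diel}.

Let $M$ be even, and name the teams by $\mathbb Z_{M-1}\cup\{\infty\}$. In round $r$, team $r$ plays $\infty$, and team $r+j$ plays $r-j$ for $1\le j\le M/2-1$. The season consists of the rounds $0\le r<2(M-1)$, with arbitrary venues in the first half and reversed venues in the second. We say that the teams are \emph{seeded by strength} if the skills are monotone along the list $\infty,0,-1,1,-2,2,\ldots$. The opening round then matches the first team with the second, the third with the fourth, and so on.

\begin{theorem}\label{th:circle}
Under the circle method with the teams seeded by strength, for every $\beta>0$,
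\begin{equation}\label{eq:circle}
\ov d_K\ge\ov d_0-CM\Big(\beta+\frac1{\beta M}\Big)^{1/4}.
\end{equation}
Moreover, for each $v>0$ there are $c'>0$ and $M_0$, depending only on $B$ and $v$, such that $\inf_{\beta>0}\ov d_K\ge c'M$ whenever $\|\btheta^*\|^2\ge vM$ and $M\ge M_0$.
\end{theorem}

\begin{proof}
Put $\chi=\beta+1/(\beta M)$ and $\eps=\chi^{1/4}$. We may assume $\chi\le1$, since otherwise \eqref{eq:circle} is trivial. Let $a_1,\ldots,a_M$ be the skills along the list, smooth them as in \eqref{eq:smooth}, and put $b_j=\ov a_{2j+2}$ for $0\le j\le M/2-1$.

Before round $r$, give the value $b_0$ to the teams $\infty$ and $r$, the value $b_j$ to $r+j$, and the value $b_{j-1}$ to $r-j$. Exchanging the values of the two opponents in every game of round $r$ produces exactly the assignment for round $r+1$. This defines vectors $\bw_k$ with $\bw_K=\bw_0$, to which \eqref{eq:transport} applies with $\rho=4B/(\eps M)$. Therefore
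\[
|\btheta_K\T\bw_0|=|\be_K\T\bw_K-\be_0\T\bw_0|\le\rho\sum_{k<K}(\beta+|t_k|).
\]

From \eqref{eq:error}, $\ov d_{k+1}\le\ov d_k-2\beta\Ex[t_k\Phi_k(t_k)]+2\beta^2$. Summing and using \eqref{eq:monotone} gives $\sum_k\Ex[\min(t_k^2,|t_k|)]\le CM^2\chi$. Since $|t|\le\sqrt\chi+\min(t^2,|t|)/\sqrt\chi$, we obtain
\[
\Ex|\btheta_K\T\bw_0|\le CM\sqrt\chi/\eps=C\eps M .
\]
In $\bw_0$, the $p$-th team of the list has the value $\ov a_{p'}$ for some $p'$ with $|p'-p|\le1$. Hence $\|\btheta^*-\bw_0\|^2\le C(\eps M+1/\eps)\le C\eps M$, where we used $\chi\ge2/\sqrt M$. Now \eqref{eq:circle} follows from
\[
\|\be_K\|^2\ge-2\be_K\T\bw_0-\|\bw_0\|^2=\|\btheta^*\|^2-\|\btheta^*-\bw_0\|^2-2\btheta_K\T\bw_0 .
\]

For the last statement, choose $A$ such that \eqref{eq:circle} gives $\ov d_K\ge vM/2$ for $A/M\le\beta\le1/A$. If $\beta>1/A$, the last round gives each rating a conditional variance of at least $c/A^2$, so $\ov d_K\ge cM/A^2$. If $\beta<A/M\le1$, each round multiplies the noise-free error by a symmetric matrix whose eigenvalues are at least $1-\beta/2\ge\e^{-\beta}$. So $\|\bmu_K\|^2\ge\e^{-4A}vM$. For large $M$, \eqref{eq:rigid} bounds $\Ex\|\be_K-\bmu_K\|^2$ by $C(A+A^3)$, which completes the proof.
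\end{proof}

When $\beta\to0$ and $\beta M\to\infty$, the model of \cite{Zanco} predicts $\ov d_K=o(M)$. By \eqref{eq:circle}, the whole season instead reduces the MSD by at most $o(M)$. In contrast, the same games in random order give $\ov d_K/M=O(\ln M/M)$, by \eqref{eq:random} with $\beta$ a large multiple of $\ln M/M$.

\section{Concluding remarks}\label{sec:conclusion}

This paper characterized the Elo ratings that can result from a double round-robin whose calendar is fixed in advance, without linearizing the algorithm or randomizing the pairings. The practical conclusions are the following:
\begin{itemize}
\item Balanced pairing frequencies do not ensure convergence. Even the circle method can leave the MSD essentially unimproved (see Section~\ref{sec:circle}).
\item For $M^{-1}\ll\beta\ll M^{-1/3}$, a calendar can permute and average the initial errors in any way, and it can do nothing else [see Theorem~\ref{th:main}(a)].
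\item For $M^{-1/3}\ll\beta\ll1$, a scheduler who knows the skills can choose the final ratings [see Theorem~\ref{th:main}(b)].
\item Processing the games in uniformly random order removes both effects (see Proposition~\ref{pr:random}). This can be done after the season, whatever the order in which they were played.
\end{itemize}

The results concern large leagues with bounded skills. The constants have not been optimized, and no numerical claim is made for leagues of the size studied in \cite{Zanco}. The calendars constructed for Theorem~\ref{th:main} order single games and, unlike the circle method, need not consist of complete rounds. Imposing that constraint, describing the critical window $\beta\asymp M^{-1/3}$, and treating unbounded skills are left for future work.

\appendix

\section{\normalfont\it Determination of \eqref{eq:moments}}\label{app:moments}

Condition on the games, and note that $\matA_k^2=\matI-2\beta h_k(1-\beta h_k)\bx_k\bx_k\T$.

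The covariance of $\bl_k$ obeys $\matC_{k+1}=\matA_k\matC_k\matA_k+\beta^2h_k\bx_k\bx_k\T$. This map preserves the semidefinite order and sends $a\matI$ to $a\matI+\beta h_k[\beta-2a(1-\beta h_k)]\bx_k\bx_k\T$. By induction from $\matC_0=(\beta/2)\matI$,
\[
\frac\beta2\,\matI\preceq\matC_k\preceq\frac{\beta}{2(1-\beta/4)}\,\matI .
\]
This gives $\beta\le v_k\le\beta+\beta^2$ and $\Ex\|\bl_k\|^2\le\beta M$.

Next, collect the entries of $\bl_0/\sqrt{\beta/2}$ and the variables $g_k/\sqrt{h_k}$ in a vector $\bxi$. Its entries are independent and standardized, and each takes two values, with probabilities at least $\sigma(-3B)$. We have $(\lambda_k)_{k<N}=\matG\bxi$ for a deterministic matrix $\matG$. For any real vector $\bxi$, using $2\beta\le1/h_k$,
\[
\|\bl_{k+1}\|^2-\|\bl_k\|^2=2\beta(g_k-h_k\lambda_k)\lambda_k+2\beta^2(g_k-h_k\lambda_k)^2\le\beta\Big(\frac{g_k^2}{h_k}-h_k\lambda_k^2\Big).
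\]
Summing gives $\sum_kh_k\lambda_k^2\le\|\bxi\|^2$. So the operator norm of $\matG$ is at most $C$.

Fix $k$ and a vector $\bu$. Put $\bu_k=\bu$ and, for $j<k$, put $\bu_j=\matA_j\bu_{j+1}$ and $a_j=\bx_j\T\bu_{j+1}$. Then $\|\bu_j\|^2\le\|\bu_{j+1}\|^2-\beta h_ja_j^2$, whence $\sum_ja_j^2\le C\|\bu\|^2/\beta$. Unrolling the recursion for $\bq_k$ gives
\[
\bu\T\bq_k=\sum_{j<k}\beta h_jf_ja_j(\lambda_j^2-v_j)=\bxi\T\matW\bxi-\Ex[\bxi\T\matW\bxi],\qquad\matW=\matG\T\matD\matG,
\]
where $\matD$ is diagonal, with entries $\beta h_jf_ja_j$ for $j<k$ and zero otherwise. The variance of this quadratic form is $2\sum_{i\ne j}[\matW]_{i,j}^2+\sum_i[\matW]_{i,i}^2\operatorname{Var}(\xi_i^2)$. Row $j$ of $\matG$ has squared norm $v_j$, so, in terms of the Frobenius norm,
\[
\Ex[(\bu\T\bq_k)^2]\le C\|\matW\|_{\rm F}^2\le C\|\matD\matG\|_{\rm F}^2\le C\beta^2\sum_{j<k}a_j^2v_j\le C\beta^2\|\bu\|^2 .
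\]
In particular, $\Ex[\omega_k^2]\le C\beta^2$ and $\Ex\|\bq_k\|^2\le C\beta^2M$.

Finally, we use hypercontractivity \cite[Th.~10.21]{ODonnell}. If $X$ is a polynomial of degree at most two in independent finite-valued variables, all of whose atoms have probability at least $\pi_0$, then $(\Ex|X|^p)^{1/p}\le[(p-1)/\pi_0](\Ex[X^2])^{1/2}$ for $p\ge2$. Applying this to $\lambda_k$ and $\omega_k$ completes the proof of \eqref{eq:moments}.

\section{\normalfont\it Determination of \eqref{eq:random}}\label{app:random}

We use an exponential Lyapunov function, as is done for other pairing rules in \cite{Cortez,Nozawa}. For a game $\bx=(i,j)$ and a vector $\be$ with entries $e_m$, define
\[
V(\be)=\sum_m(\cosh e_m-1),\qquad W_{\bx}(\be)=\cosh e_i+\cosh e_j,
\]
\[
\Psi_{\bx}(\be)=\Phi_{\bx}(e_i-e_j)(\sinh e_i-\sinh e_j).
\]
A rating moves by at most $\beta$ in a game, so Taylor's formula gives
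\begin{equation}\label{eq:B1}
\Ex[V(\be_{k+1})]\le\Ex[V(\be_k)]-\beta\Ex[\Psi_{\bx_k}(\be_k)]+2\beta^2\Ex[W_{\bx_k}(\be_k)].
\end{equation}

First, we remove the dependence between $\bx_k$ and $\be_k$, following \cite{Nagaraj}. Attach to each game its outcome, independently of the order. Exchange position $k$ with an independent, uniformly chosen position, and let $\bx$ be the game now in position $k$ and $\be'_k$ the error before it. The new order is still uniform, so $(\be'_k,\bx)$ has the law of $(\be_k,\bx_k)$. Also, $\bx$ is uniform on $\mathcal E$ and independent of $\be_k$. The two orders differ in at most one of their first $k$ games, so $\|\be'_k-\be_k\|_\infty\le2\beta$. The partial derivatives of $\Psi_{\bx}$ and $W_{\bx}$ are bounded by $2W_{\bx}$ in absolute value. Hence \eqref{eq:B1} implies
\begin{equation}\label{eq:B2}
\Ex[V(\be_{k+1})]\le\Ex[V(\be_k)]-\beta\Ex[\Psi_{\bx}(\be_k)]+C\beta^2\Ex[W_{\bx}(\be_k)].
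\end{equation}
Since $|\mathcal E|\ge K/2$, the average of $W_{\bx}(\be)$ over $\mathcal E$ is at most $4+4V(\be)/M$.

Next, we bound the average of $\Psi_{\bx}(\be)$ from below, for a zero-sum vector $\be$. Put $S_m=\sinh(e_m/2)$, so that $V(\be)=2\sum_mS_m^2$, and let $\ov S$ be the mean of the $S_m$. With $t=|e_i-e_j|$ and $u=(e_i+e_j)/2$, \eqref{eq:monotone} and $1-\e^{-t}\ge\tanh(t/4)$ give
\[
\Psi_{\bx}(\be)\ge2h_{\bx}\cosh(u)\sinh(t/2)\tanh(t/4)=4h_{\bx}\cosh(u)\sinh^2(t/4)\ge h_{\bx}(S_i-S_j)^2 .
\]
The sum of $(S_i-S_j)^2$ over all games is $2M\sum_m(S_m-\ov S)^2$. The omitted games contribute at most half of this, because $(S_i-S_j)^2\le2(S_i-\ov S)^2+2(S_j-\ov S)^2$. So the average of $\Psi_{\bx}(\be)$ over $\mathcal E$ is at least $(c/M)\sum_m(S_m-\ov S)^2$.

It remains to control $\ov S$, which by symmetry we may assume positive. The function $\operatorname{arsinh}$ is odd, increasing, and concave on $[0,\infty)$. Checking the cases $S\ge\ov S$, $0\le S<\ov S$, and $S<0$, we find
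\[
\operatorname{arsinh}\ov S-\operatorname{arsinh}S\le2\,\frac{\operatorname{arsinh}\ov S}{\ov S}\,\max(\ov S-S,0).
\]
Sum this over $S=S_m$ and use $\sum_m\operatorname{arsinh}S_m=\frac12\sum_me_m=0$. The result is $M\ov S\le\sum_m|S_m-\ov S|$, and hence $M\ov S^2\le\sum_m(S_m-\ov S)^2$. Therefore $V(\be)\le4\sum_m(S_m-\ov S)^2$.

Substituting into \eqref{eq:B2}, for $\beta\le c$ we obtain
\[
\Ex[V(\be_{k+1})]\le(1-c\beta/M)\,\Ex[V(\be_k)]+C\beta^2 .
\]
Since $V(\be_0)\le CM$ and $\|\be\|^2\le2V(\be)$, this proves \eqref{eq:random}.

\end{document}
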